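# Minimising Bidirected Edges beyond Multivariate Regression Chain Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonntag and Peña (2012) showed that each Markov equivalence class of multivariate regression chain graphs has a unique minimal set of bidirected edges. This paper asks how much of that result remains when a chain graph is compared with all acyclic directed mixed graphs that have the same separations. We show that on $n$ nodes the minimal set is at most $n/2$ times as large as necessary, and that this factor is asymptotically exact. We also characterise the bidirected edges that all the equivalent graphs share. Our main result is that, for every $0<\varepsilon<1$, it is NP-hard to distinguish two kinds of chain graph: those equivalent to a possibly non-maximal ancestral graph with at most $2n$ bidirected edges, and those for which every equivalent acyclic directed mixed graph has at least $n^{2-\varepsilon}$. Hence no polynomial time algorithm improves the factor to $n^{1-\varepsilon}$ unless P = NP. Finally, we show that one class can have $2^{\Omega(n^2)}$ minimal sets once non-maximal ancestral graphs are admitted.

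**Keywords:** Multivariate Regression Chain Graph, Ancestral Graph, Markov Equivalence, Hardness of Approximation

## 1 Introduction

A bidirected edge in a multivariate regression chain graph (CG) stands for a pair of correlated errors (Cox and Wermuth, 1993). It is natural to ask how few such pairs suffice to explain a given independence model. Sonntag and Peña (2012) settled this question within CGs. Each Markov equivalence class has a unique minimal set of bidirected edges, feasible splits lead to it from any member, and their learning algorithm returns it. Zhang and Spirtes (2005) obtained the corresponding uniqueness for the larger family of maximal ancestral graphs (MAGs). Drton and Richardson (2008) constructed, for any bidirected graph, an equivalent MAG with the fewest arrowheads.

A recursive model with correlated errors can however have any acyclic directed mixed graph (ADMG) as its graph. Consider the CG $P\to A\leftrightarrow B\leftarrow Q$ with two further nodes $X\to Y$ that are both parents of $A$ and of $B$. Every equivalent CG or MAG contains $A\leftrightarrow B$. Yet the same separations hold in the graph with the edges

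$$P\to A\leftrightarrow X\leftrightarrow Y\leftrightarrow B\leftarrow Q,\qquad X\to B,\qquad Y\to A .$$

Its four middle nodes form the non-maximal ancestral graph of Richardson and Spirtes (2002).

We study how much can be saved in this way, always for independence models that some CG represents. Our first contribution describes what cannot be saved. Each connectivity component of a minimal CG stays connected by bidirected paths in every equivalent ADMG, so the saving is at most a factor $n/2$ (Theorem 1). We also determine exactly which bidirected edges belong to every equivalent ADMG (Theorem 2).

Our second contribution is a set of lower bounds. Ancestral graphs attain the factor $n/2$ asymptotically (Theorem 3), and they can have $2^{\Omega(n^2)}$ minimal sets in one class (Theorem 4). It is NP-hard to approximate the fewest bidirected edges within a factor $n^{1-\varepsilon}$, in every family between the ancestral graphs and the ADMGs (Theorem 5 and Corollary 1). The worst case guarantee of the minimal CG is thus optimal in the exponent unless P = NP. Exact minimisation over ADMGs is NP-hard even when the input is a bidirected graph (Theorem 6).

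The closest related work we know on the computational side is that of Markham and Grosse-Wentrup (2020), who reduce the minimisation of latent variable models to edge clique covers. Their latent variables may have any number of children, and there are no edges between observed variables. A bidirected edge, in contrast, confounds only two variables. Our main reduction forces observed nodes to act as the cliques of a cover. The passage from colourings to clique covers is in the spirit of Kou et al. (1978).

Section 2 fixes the notation and states the results we cite. Section 3 introduces two operations that preserve equivalence. Section 4 treats what equivalent graphs share, and Section 5 proves the lower bounds. Sections 6 and 7 give a summary and open questions.

## 2 Preliminaries

All graphs are over a set $V$ of $n$ nodes, and we do not distinguish a node from its singleton. An *ADMG* $D$ has directed and bidirected edges, no loops and no directed cycle. Two nodes may be joined by one edge of each kind. We write $A\circ\!\!\to B$ for an edge that is $A\to B$ or $A\leftrightarrow B$, and $b(D)$ for the number of bidirected edges.

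For $U\subseteq V$, the sets $pa_D(U)$ and $sp_D(U)$ consist of the nodes *outside* $U$ with a directed, respectively bidirected, edge into $U$. The set $An_D(U)$ consists of $U$ and all nodes with a directed path to $U$. The closed boundary of a node is $bd_D(A)=A\cup pa_D(A)\cup sp_D(A)$. A *component* is a maximal set connected by bidirected edges. A set is *complete* if its nodes are pairwise adjacent.

An inner node of a path or walk is a *collider* if both its edges have an arrowhead at it. A *collider path* is a path all of whose inner nodes are colliders; a single edge qualifies. A path of two edges is *unshielded* if its ends are non-adjacent. For distinct $A,B\notin Z$, we write $A\perp_D B\mid Z$ if no path between $A$ and $B$ has all its colliders in $An_D(Z)$ and all its non-colliders outside $Z$. Two ADMGs are *equivalent* if they have the same separations.

An ADMG is *ancestral* if no directed path joins the ends of a bidirected edge. It is a *MAG* if, in addition, every two non-adjacent nodes are separated by some set. A *semi-directed cycle* is a cycle $V_1\circ\!\!\to\cdots\circ\!\!\to V_k\circ\!\!\to V_1$ with at least one directed edge. A *CG* is an ADMG without such a cycle. Its components can be ordered so that every directed edge points to a later component.

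We use the following known results.

**F1.** $A\perp_D B\mid Z$ iff there is no *open walk* between $A$ and $B$, that is, no walk with every collider occurrence in $Z$ and every non-collider occurrence outside $Z$ (see e.g. Koster, 2002).

**F2.** Let $S=An_D(A\cup B\cup Z)$, and join two nodes of $S$ if $D$ has a collider path between them within $S$. Then $A\perp_D B\mid Z$ iff $Z$ separates $A$ from $B$ in this undirected graph (Richardson, 2003).

**F3.** CGs with the same adjacencies and unshielded colliders are equivalent (Wermuth and Sadeghi, 2012).

**F4.** Every CG is equivalent to a CG whose bidirected edges belong to all equivalent CGs. We call such a CG *minimal*. Let $U$ be a connected proper subset of a component of a CG $G$, with $U\cup pa_G(U)\cup sp_G(U)\subseteq bd_G(A)$ for all $A\in sp_G(U)$. Directing all edges between $U$ and $sp_G(U)$ away from $U$ is a *feasible split* and gives an equivalent CG (Sonntag and Peña, 2012, Lemma 1 and Theorem 1).

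**F5.** Every ADMG is equivalent to a MAG that contains all its directed edges (Richardson and Spirtes, 2002, after replacing each bidirected edge by a latent common parent). Every MAG is equivalent to a MAG that contains all its directed edges and whose bidirected edges belong to all equivalent MAGs (Zhang and Spirtes, 2005).

By F2, two nodes $A,B$ cannot be separated iff a collider path joins them within $An_D(A\cup B)$. Otherwise $An_D(A\cup B)\setminus(A\cup B)$ separates them.

Now let $C$ be a component of a CG $G$, and let $E$ be the union of the components before it in an order as above. Then F2 gives

$$A\perp_G B\mid E\setminus B\quad\text{for all distinct non-adjacent } A\in C,\ B\in E\cup C. \tag{1}$$

In particular every CG is a MAG. Nodes that are adjacent in an ADMG equivalent to $G$ are therefore adjacent in $G$.

## 3 Feasible switch and deletion

This section gives the two operations from which our equivalent graphs are built. The first is a variant of the feasible split and merging that treats one node at a time and may create semi-directed cycles. Related moves appear in Zhang and Spirtes (2005) and Evans (2016). The second reverses the edge addition by which Richardson and Spirtes (2002) make an ancestral graph maximal.

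**Definition 1. Feasible Switch.** Let $A$ be a node of an ADMG $D$, and let $U\subseteq pa_D(A)\cup sp_D(A)$. A switch at $(U,A)$ replaces, separately for each $X\in U$, the edges between $X$ and $A$ by $X\to A$, by $X\leftrightarrow A$, or by both. It is feasible iff:

1. $pa_D(U)\subseteq pa_D(A)$;
2. $sp_D(U)\subseteq sp_D(A)\cup A$.

**Definition 2. Feasible Deletion.** Deleting an edge $A\leftrightarrow B$ from an ADMG $D$ is feasible iff $D$ has another bidirected path between $A$ and $B$ within $An_D(A\cup B)$.

**Lemma 1.** *A feasible switch turns an ADMG $D$ into an equivalent ADMG $D'$.*

*Proof.* A directed path from $A$ to $U$ would enter $U$ from $pa_D(U)\subseteq pa_D(A)$, so there is none. Hence $D'$ is acyclic, and in both graphs every edge between $A$ and $U$ has an arrowhead at $A$. The reverse switch is also feasible. By F1 it therefore suffices to turn a walk that is open given $Z$ in $D$ into one that is open in $D'$.

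Consider a maximal stretch of the walk inside $U$ that is next to an occurrence of $A$. Read it from that occurrence, and let $X$ be its last node.

*Case 1:* The walk ends at $X$, or continues with $X\to W$ for some $W\ne A$. Then $X\notin Z$. Replace the part from $A$ to $X$ by an edge of $D'$ between them.

*Case 2:* The walk continues with $X\leftarrow W$ or $X\leftrightarrow W$ for some $W\neq A$. Replace the part from $A$ to $W$ by $A\leftarrow W$ or $A\leftrightarrow W$ respectively. This edge exists by feasibility.

*Case 3:* The walk returns to $A$. Remove the stretch and merge the two occurrences of $A$. If $A\in Z$, both were colliders and so is the merged occurrence. If $A\notin Z$, each was an end of the walk or had a tail on its other edge, so the merged occurrence is not a collider.

Cases 1 and 2 keep the marks at $A$ and $W$. The walk thus stays open in every case, and it is a walk of $D'$ once all such stretches have been treated. □

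**Lemma 2.** *A feasible deletion turns an ADMG into an equivalent ADMG.*

*Proof.* Ancestors do not change. A set $S$ as in F2 that contains $A$ and $B$ also contains the other bidirected path. Substituting that path for the deleted edge turns a collider path within $S$ into a walk whose inner occurrences are all colliders. Such a walk can be shortened to a collider path. The undirected graphs of F2 are therefore unchanged. □

## 4 Shared components and edges

We now determine what a minimal CG has in common with every equivalent ADMG. As in Drton and Richardson (2008), the key relation is containment of closed boundaries.

**Definition 3. Crossing and Rigid Edges.** For nodes in one component of a CG $G$, write $A\preceq B$ iff $bd_G(A)\subseteq bd_G(B)$. An edge $A\leftrightarrow B$ is *crossing* iff $A\not\preceq B$ and $B\not\preceq A$. It is *rigid* iff it is crossing and no common spouse $X$ of $A$ and $B$ has $X\preceq A$ or $X\preceq B$.

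Note that if $A\preceq B$ and $A\ne B$, then a switch at $(A,B)$ is feasible in $G$.

**Lemma 3.** *Let $G$ be a CG and $D$ an equivalent ADMG.*

*(a) The middle node $W$ of an unshielded path $X,W,Y$ of $G$ is in $An_D(X\cup Y)$ iff it is a non-collider in $G$.*

*(b) If $A$ and $B$ are adjacent in $G$, then $D$ has a collider path between them within $An_D(A\cup B)$. If $B\notin An_D(A)$, every such path has an arrowhead at $B$.*

*(c) If $A\leftrightarrow B$ is in $G$ and $A\not\preceq B$, then $G$ has an unshielded collider $X\circ\!\!\to A\leftrightarrow B$, and $A\notin An_D(B)$.*

*(d) If $A\leftrightarrow B$ is crossing, then $D$ has a bidirected path between $A$ and $B$ within $An_D(A\cup B)$. If $D$ is a MAG, it contains $A\leftrightarrow B$.*

*Proof.* (a) The set $An_D(X\cup Y)\setminus(X\cup Y)$ separates $X$ and $Y$ in $D$, hence in $G$. It must contain $W$ if $W$ is a non-collider, and must omit $W$ otherwise.

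(b) The path exists because $A$ and $B$ cannot be separated. If it had an edge $B\to X$, then $X\notin An_D(B)$. This would give $X\in An_D(A)$ and so $B\in An_D(A)$.

(c) Take $X\in bd_G(A)\setminus bd_G(B)$. An edge $B\to X$ would close a semi-directed cycle, so $X$ and $B$ are non-adjacent. Now apply (a).

(d) By (c), neither node is an ancestor of the other in $D$. The path in (b) is thus bidirected. In a MAG the two nodes are moreover adjacent. □

**Lemma 4.** *A CG is minimal iff each of its components is connected by its crossing edges.*

*Proof.* Suppose that the crossing edges connect each component of $G$. By Lemma 3(d), each component of $G$ then lies inside a component of any equivalent CG. All its edges are bidirected there, so $G$ is minimal.

Conversely, suppose that a component $C$ falls into at least two pieces when only its crossing edges are kept. Let $X,Y\in C$ lie in different pieces, with $X\preceq Y$. We claim that $X'\preceq Y$ for all $X'$ in the piece of $X$. It suffices to check this when $X\leftrightarrow X'$ is crossing. Then $X'\in bd_G(Y)$, so $X'\leftrightarrow Y$ is an edge. It is not crossing, and $Y\preceq X'$ would give $X\preceq X'$. This proves the claim.

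If the piece of $X$ has more than one node, all these inclusions are strict, because no node of the piece has a boundary containing those of all the others. Hence, whatever the size of the piece, $bd_G(X)\subsetneq bd_G(Y)$ implies $bd_G(X')\subsetneq bd_G(Y)$ throughout it.

Choose a piece $U$ that minimises $\max_{Y\in U}|bd_G(Y)|$. Let $A\in sp_G(U)$ be a spouse of $Y\in U$. Their edge is not crossing, and $bd_G(A)\subsetneq bd_G(Y)$ would contradict the choice of $U$. So $Y\preceq A$, and by the claim this holds for every $Y\in U$. The split of $U$ is then feasible by F4. It removes a bidirected edge, so $G$ is not minimal. □

The proof also shows how to find a feasible split, and hence a minimal CG, in polynomial time.

**Theorem 1.** *Let $G$ be a minimal CG and $D$ an equivalent ADMG. Every component of $G$ is contained in a component of $D$. Consequently $b(G)\le \frac n2\, b(D)$.*

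*Proof.* The first statement follows from Lemmas 3(d) and 4. So $D$ has no more components than $G$, and $b(D)\ge\sum_C(|C|-1)$, where $C$ ranges over the components of $G$. On the other hand, $b(G)\le\sum_C|C|(|C|-1)/2$. □

To treat single edges we must first control the directed edges of $D$.

**Lemma 5.** *Let $G$ be a minimal CG and $D$ an equivalent ADMG. If $A\to B$ is in $G$, and $A$ or $B$ has a spouse in $G$, then $B\notin An_D(A)$.*

*Proof.* Assume to the contrary that $B\in An_D(A)$. By Lemma 4, every node with a spouse lies on a crossing edge. We use Lemma 3(a) and (c) throughout.

*Case 1:* $B$ has a spouse. Then $G$ has an unshielded collider $X\circ\!\!\to B\leftrightarrow W$. So $B\notin An_D(X\cup W)$, and hence $A\notin An_D(X\cup W)$. The node $A$ is adjacent to both $X$ and $W$, since otherwise $B$ would be an unshielded collider between $A$ and one of them. As $G$ is a CG, it contains $A\to W$. Thus $A$ is a non-collider between $X$ and $W$, which gives $A\in An_D(X\cup W)$, a contradiction.

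*Case 2:* $A$ has a spouse. Take a crossing edge $A\leftrightarrow W$ and an unshielded collider $Y\circ\!\!\to W\leftrightarrow A$. Since $A\notin An_D(W\cup B)$, the path $W\leftrightarrow A\to B$ is shielded, and so $W\to B$ is in $G$. Next, $W\notin An_D(Y\cup A)$ implies $W\notin An_D(Y\cup B)$. Hence $Y\circ\!\!\to W\to B$ is shielded, and $Y\to B$ is in $G$. The unshielded collider $Y\to B\leftarrow A$ now contradicts $B\in An_D(A)$. □

In particular, equivalent minimal CGs agree on every edge at a node that has a spouse. They therefore have the same crossing and rigid edges.

**Lemma 6.** *If an ADMG $D$ is equivalent to a CG, then it is equivalent to a minimal CG in which every edge $A\to B$ of $D$ appears as $A\to B$ or $A\leftrightarrow B$.*

*Proof.* Let $G$ be a minimal CG equivalent to $D$. By F5 there is an equivalent MAG $M$ that contains the directed edges of $D$ and whose bidirected edges are all in $G$. It has the adjacencies of $G$ and, by Lemma 3(a), the same unshielded colliders. Obtain $G'$ from $M$ by making bidirected every edge that is bidirected in $G$.

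At a node with a spouse in $G$, the graph $G'$ agrees with $G$, by Lemma 5 applied to $M$. At every other node it agrees with $M$. Hence $G'$ and $G$ have the same unshielded colliders. They also have the same bidirected edges, so by F3 it remains to show that $G'$ is a CG.

Assume the contrary and take a shortest semi-directed cycle of $G'$. It has no chord, since a chord would form a shorter one with one of the two arcs. It has a bidirected edge, since $M$ is acyclic. If the cycle is a triangle, each of its edges meets a node with a spouse, so the cycle is in $G$.

Otherwise follow the cycle from its bidirected edge. Each bidirected edge is in $G$. Each directed edge $B\to B'$ comes after an edge $B''\circ\!\!\to B$ that is in $G$ by induction. As $B$ is an unshielded non-collider in both graphs, $B\to B'$ is in $G$ too. Again the cycle is in $G$, a contradiction. □

The next lemma lists the only ways in which a crossing edge can be replaced.

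**Lemma 7.** *Let $D$ be an ADMG equivalent to a CG, let $G$ be the minimal CG given by Lemma 6, and let $C$ be a component of $G$. One can assign to each other component $U$ of $G$ a possibly empty set $K_U\subseteq C$, complete in $G$, such that:*

*(a) $U\cup pa_G(U)\subseteq pa_G(A)$ for all $A\in K_U$.*

*(b) For each crossing edge $A\leftrightarrow B$ in $C$, the graph $D$ has a bidirected path from $A$ to $B$ whose nodes in $C$, in order $A=X_0,\dots,X_k=B$, satisfy the following. Each $X_i$ has $X_i\preceq A$ or $X_i\preceq B$. Each pair $X_i,X_{i+1}$ is consecutive on the path or lies in one set $K_U$.*

*(c) If the edge in (b) is rigid, then $k=1$.*

*Proof.* Order the components of $G$, and let $E$ be as in (1). By Lemma 6, no directed edge of $D$ points to an earlier component. So $An_D(E)=E$ and $An_D(E\cup C)=E\cup C$.

Let $R$ be a component of the subgraph of $D$ induced by $E$. Let $K(R)$ consist of the nodes of $C$ that have a spouse in $R$ in $D$. Any two of them are joined in $D$ by a collider path with inner nodes in $E$. By (1), $K(R)$ is complete in $G$. Likewise, each $A\in K(R)$ is joined to each $X\in R\cup pa_D(R)$ by a collider path with inner nodes in $E\setminus X$. By (1),

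$$R\cup pa_D(R)\subseteq pa_G(A).$$

Choose one component $U$ of $G$ that meets $R$. By Lemmas 3(d) and 4, $U\subseteq R$. If $X\to Y$ is in $G$ with $Y\in U$, then $Y\notin An_D(X)$. Lemma 3(b) gives a collider path within $E$ from $X$ with an arrowhead at $Y$, so $X\in R\cup pa_D(R)$. Set $K_U=K(R)$. Different sets $R$ receive different components $U$, and we set $K_U=\emptyset$ for the components never chosen. This proves (a).

For (b), take the path of Lemma 3(d), which lies in $E\cup C$. Any nodes between $X_i$ and $X_{i+1}$ lie in a single set $R$, and then $X_i,X_{i+1}\in K(R)$. Each $X_i$ has a possibly trivial directed path in $D$ to $A$ or $B$, and this path stays in $C$. By Lemma 3(c), each edge $X\to Y$ on it has $X\preceq Y$. This proves (b).

For (c), let $i$ be the largest index with $X_i\preceq A$. Then $i<k$ and $X_{i+1}\preceq B$. The nodes $X_i$ and $X_{i+1}$ are spouses in $G$, so both lie in $bd_G(A)\cap bd_G(B)$. If either differed from both $A$ and $B$, it would be a common spouse that violates rigidity. Hence $k=1$. □

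**Theorem 2.** *An edge $A\leftrightarrow B$ of a minimal CG $G$ belongs to every equivalent ADMG iff:*

1. *it is rigid, and*
2. *no minimal CG $G'$ equivalent to $G$ has a component $U$ with $U\cup pa_{G'}(U)\subseteq pa_G(A)\cap pa_G(B)$.*

*Proof.* Recall that rigidity and the parents of $A$ and $B$ are the same in all equivalent minimal CGs. If the edge is rigid and missing from an equivalent ADMG, then Lemma 7 puts $A$ and $B$ in one set $K_U$, so condition 2 fails.

Conversely, suppose that one of the conditions fails. We remove the edge by Lemmas 1 and 2. Up to exchanging $A$ and $B$, there are three cases.

*Case 1:* $A\preceq B$. A switch at $(A,B)$ replaces the edge by $A\to B$.

*Case 2:* A common spouse $X$ has $X\preceq A$. A switch at $(X,A)$ adds $X\to A$. The path $A\leftrightarrow X\leftrightarrow B$ then makes the deletion feasible.

*Case 3:* Condition 2 fails for $G'$ and $U$. Pick $X\in U$. In $G'$, add $X\leftrightarrow A$ by a switch at $(U,A)$. The only spouse of $U$ is now $A$, so a switch at $(U,B)$ adds $X\leftrightarrow B$. The deletion is again feasible. □

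For example, a bidirected edge of a minimal CG that lies in no triangle belongs to every equivalent ADMG. Indeed, each of the three cases yields a node adjacent to both $A$ and $B$. In Case 1 it is the other end of a crossing edge at $A$.

## 5 Lower bounds

We first show that the factor in Theorem 1 cannot be reduced, even if the minimal CG is replaced by the best MAG.

**Theorem 3.** *For infinitely many $n$ there are a minimal CG $G$ on $n$ nodes and an equivalent ancestral graph $D$ such that:*

1. *every MAG equivalent to $G$ has $(\frac12-o(1))n^2$ bidirected edges;*
2. *$D$ has $(1+o(1))n$ bidirected edges, none of which is a bidirected edge of $G$.*

*Proof.* Let $r\ge2$. Take a complete bidirected graph on a set $C$ that is divided into groups $C_1,\dots,C_r$ of $r^2$ nodes each. For each $i$, add a node $P_i$ whose children are the nodes of $C_i$. Add a complete directed acyclic graph on $U=\{Y_1,\dots,Y_r\}$, and make each $Y_i$ a parent of all of $C$. This CG $G$ has $n=r^3+2r$ nodes.

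The $\binom r2r^4$ edges between different groups are crossing. So $G$ is minimal by Lemma 4, and the first statement follows from Lemma 3(d).

We build $D$ in four steps.

1. Make the edges within $U$ bidirected. This preserves equivalence by F3.
2. For each $i$ and each $A\in C_i$ in turn, replace $Y_i\to A$ by $Y_i\leftrightarrow A$. These switches at $(U,A)$ are feasible, because $U$ has no parents and its spouses lie in the complete set $C$.
3. List each group as $A_1,\dots,A_s$. For $j=s,s-1,\dots,2$, direct the edges from $A_1,\dots,A_{j-1}$ to $A_j$. These switches are feasible, because the nodes of a group have the same parents and spouses outside the group.
4. Delete each edge $A\leftrightarrow B$ with $A\in C_i$, $B\in C_j$ and $i\ne j$. This is feasible because of the path $A\leftrightarrow Y_i\leftrightarrow Y_j\leftrightarrow B$ and the edges $Y_i\to B$ and $Y_j\to A$.

There remain $r^3+\binom r2$ bidirected edges, each with an end in $U$. No directed path leads into $U$ or from $Y_i$ to $C_i$, so $D$ is ancestral. □

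The same steps, with two groups of one node each, give the example of Section 1. The next construction has several sets in the role of $U$, and each of them must choose which nodes to serve.

**Definition 4. Hub CG.** Take a connected bidirected graph on a set $C$ with $|C|\ge2$, and subsets $C_1,\dots,C_r\subseteq C$. Give each node of $C$ a new private parent. For each $i$, add a chordless bidirected cycle $U_i$ on at least four new nodes, and make every node of $U_i$ a parent of every node of $C_i$. We call $U_i$ a *hub* and the resulting graph a *hub CG*.

**Lemma 8.** *In a hub CG, choose complete sets $K_i\subseteq C_i$ and maps $\pi_i:K_i\to U_i$. For all $i$ and $A\in K_i$, replace $\pi_i(A)\to A$ by $\pi_i(A)\leftrightarrow A$. Then delete every edge $A\leftrightarrow B$ such that $A,B\in K_i$ and $\pi_i(A)\ne\pi_i(B)$ for some $i$. The result is an equivalent ancestral graph.*

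*Proof.* A hub $U_i$ has no parents, and at every stage its spouses lie in $K_i$. Each replacement is thus a feasible switch. If $\pi_i(A)\neq\pi_i(B)$, every node of $U_i$ remains a parent of $A$ or of $B$. A path $A\leftrightarrow\pi_i(A)\leftrightarrow\cdots\leftrightarrow\pi_i(B)\leftrightarrow B$ along the hub then makes the deletion feasible.

The resulting graph has no directed path with two edges, and no pair of nodes with two edges between them. It is therefore ancestral. □

**Lemma 9.** *Let $D$ be an ADMG equivalent to a hub CG $G$. There are sets $K_i\subseteq C_i$, complete in $G$, with the following property. If an edge $A\leftrightarrow B$ of $G$ within $C$ is not in $D$, then $A,B\in K_i$ for some $i$, and $D$ has a bidirected path from $A$ to $B$ with no inner node in $C$.*

*Proof.* The edges of the hubs are crossing, and the private parents make all edges within $C$ rigid. So $G$ is minimal by Lemma 4. Every edge of $G$ meets a node with a spouse, so by Lemma 5 it is the only minimal CG in its class. Now apply Lemma 7. By part (a), $K_{U_i}\subseteq C_i$, and the set assigned to a private parent has at most one node. Parts (b) and (c) give the rest. □

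From now on, $\mathcal F$ denotes any family of ADMGs that contains all ancestral graphs.

**Theorem 4.** *For every positive multiple $n$ of 8 there is a CG on $n$ nodes with the following property. Among the sets of bidirected edges of its equivalent graphs in $\mathcal F$, at least $2^{n^2/64}$ are minimal with respect to inclusion.*

*Proof.* Let $n=8m$. Take the hub CG in which $C=\{X_1,\dots,X_m,Y_1,\dots,Y_m\}$ is complete and there are $m$ hubs of four nodes, each with $C_j=C$.

For $S\subseteq\{1,\dots,m\}^2$, let $K_j=Y_j\cup\{X_i:(i,j)\in S\}$. Let $\pi_j$ send $Y_j$ to one node of $U_j$ and the rest of $K_j$ to another. Lemma 8 gives an equivalent ancestral graph $D_S$ that lacks $X_i\leftrightarrow Y_j$ exactly when $(i,j)\in S$.

Let $D$ be an equivalent ADMG whose bidirected edges are all in $D_S$. If $(i,j)\notin S$, the edge $X_i\leftrightarrow Y_j$ is the only bidirected path of $D_S$ between these nodes with no inner node in $C$. By Lemma 9 it is in $D$. So the bidirected edges of $D$ determine $S$. The bidirected edges of each $D_S$ include a minimal set, and these $2^{m^2}$ minimal sets are distinct. □

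**Theorem 5.** *For every $0<\varepsilon<1$ there is a polynomial time algorithm that maps an undirected graph $F$ to a CG $G$, on $n$ nodes say, such that:*

1. *if $F$ is 3-colourable, then $G$ is equivalent to an ancestral graph with at most $2n$ bidirected edges;*
2. *otherwise every ADMG equivalent to $G$ has at least $n^{2-\varepsilon}$ bidirected edges.*

*Proof.* We may assume that $F$ has $m\ge2$ vertices, one of them isolated. Let $N\ge2$ be an integer to be chosen below. Each vertex of $F$ *owns* two blocks of $N$ nodes, and $C$ is the disjoint union of all the blocks. Join two nodes of $C$ by a bidirected edge unless their owners are adjacent in $F$. Thus a subset of $C$ is complete iff its owners form an independent set of $F$. The isolated vertex makes $C$ connected.

Let $G$ be the hub CG with the following hubs, each having as many nodes as children:

- three *global* hubs, each with all of $C$ as children;
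- one *local* hub for each pair of blocks whose owners are distinct and non-adjacent, with these two blocks as children.

There are at most $2m^2$ local hubs, so

$$N\le n\le 4mN+6mN+4m^2N\le 9m^2N. \tag{2}$$

Suppose that $F$ has a 3-colouring. For the global hub with number $c$, let $K_c$ consist of the nodes whose owner has colour $c$. For a local hub, let $K_i=C_i$. All these sets are complete. Apply Lemma 8 with injective maps $\pi_i$. An edge of $C$ whose ends have the same owner is deleted through a global hub, and every other edge of $C$ through a local hub. What remains is one cycle edge and at most one further bidirected edge per hub node. This is at most $2n$ in total.

Suppose that $F$ is not 3-colourable, and let $D$ be any ADMG equivalent to $G$. Take the sets $K_i$ of Lemma 9. For each global hub, the owners of the nodes in its set are independent in $F$. Three independent sets cannot cover $F$, so some vertex $v$ owns no node in any of these three sets. No local hub has children in both blocks of $v$. By Lemma 9, all $N^2$ edges between these two blocks are in $D$. With (2) we get

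$$b(D)\ge N^2\ge \frac{n^2}{81m^4}. \tag{3}$$

Finally take $N=(81m^4)^{\lceil1/\varepsilon\rceil}$. The construction then takes polynomial time, and $n^\varepsilon\ge N^\varepsilon\ge81m^4$. □

Say that an algorithm has *ratio* $\rho(n)$ for $\mathcal F$ if, for all large $n$ and every CG on $n$ nodes, it returns an equivalent graph in $\mathcal F$ with at most $\rho(n)$ times the fewest bidirected edges of any such graph.

**Corollary 1.** *Returning a minimal CG takes polynomial time and has ratio $n/2$ for $\mathcal F$. Unless P = NP, no polynomial time algorithm has ratio $n^{1-\varepsilon}$ for any $\varepsilon>0$. Under the exponential time hypothesis, none has ratio $n/(\log_2 n)^5$.*

*Proof.* The first statement follows from Theorem 1 and the proof of Lemma 4.

For the second, we may assume $\varepsilon<1$ and apply Theorem 5 with $\varepsilon/2$. Since $2n\cdot n^{1-\varepsilon}<n^{2-\varepsilon/2}$ for large $n$, the algorithm would decide 3-colourability, which is NP-complete (Garey and Johnson, 1979).

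For the third, use the same construction with $N=2^{\lceil m^{5/6}\rceil}$. If $F$ is 3-colourable, the algorithm returns at most $2n^2/m^{25/6}$ bidirected edges. For large $m$ this is below the bound (3). So 3-colourability would be decided in time $n^{O(1)}=2^{o(m)}$, contrary to the hypothesis (Impagliazzo et al., 2001). □

The two lower bounds also hold for constraint based learning algorithms that receive an oracle for the separations instead of the CG. By F2, such an oracle can be simulated in polynomial time.

Theorem 5 rests on Case 3 in the proof of Theorem 2. Our last result shows that Case 2 alone makes exact minimisation hard.

**Theorem 6.** *Given a graph with only bidirected edges, it is NP-hard to compute the fewest bidirected edges of an equivalent ADMG.*

*Proof.* Take an instance of set cover (Garey and Johnson, 1979) with optimum $\tau\ge1$. By duplicating elements we may assume that each set has at least two. Let $e$ be the sum of the sizes of the sets, and let $N=e+1$.

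Create a node for each set and each element, and join each set to its elements. Add nodes $A_1,\dots,A_N$, joined to each other and to all set and element nodes. Attach a new pendant node to each $A_t$ and to each element node. All these edges are bidirected.

Feasible switches turn the pendant nodes into private parents. Call the resulting CG $G$. The edges at the element nodes are crossing, apart from those from the private parents, and they connect the one non-trivial component. By Lemmas 4 and 5, $G$ is the only minimal CG in its class. The only relations $\preceq$ between distinct nodes are $S\preceq A_t$ for set nodes $S$.

Fix an optimal cover. By switches at $(S,A_t)$, add $S\to A_t$ for every set $S$, and keep $S\leftrightarrow A_t$ only when $S$ is in the cover. All edges from $A_t$ to element nodes and to other nodes $A_{t'}$ can then be feasibly deleted. This leaves $N\tau+e$ bidirected edges.

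Conversely, let $D$ be equivalent to $G$, and apply Lemma 7 to the edge between $A_t$ and an element $X$. Each $K_U$ has at most one node, and the set nodes are pairwise non-adjacent. So $D$ contains $A_t\leftrightarrow X$, or $A_t\leftrightarrow S\leftrightarrow X$ for a set $S$ containing $X$. Each $A_t$ therefore has at least $\tau$ spouses among the set and element nodes, and $b(D)\ge N\tau$. Since $e<N$, the minimum of $b(D)$ determines $\tau$. □

## 6 Conclusion

We have compared the minimal CGs of Sonntag and Peña (2012) with all ADMGs that have the same separations. Their components form the finest partition that any of these graphs allows, and Theorem 2 identifies the bidirected edges that none of them can avoid. Uniqueness of the minimal set is lost as soon as non-maximal ancestral graphs are admitted. The minimal CG can then have $(\frac12-o(1))n$ times as many bidirected edges as necessary, yet no polynomial time algorithm guarantees a factor $n^{1-\varepsilon}$ unless P = NP.

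## 7 Further Work

Under the exponential time hypothesis, the best polynomial time ratio lies between $n/(\log_2 n)^5$ and $n/2$. We have not closed this gap. We also leave open how well the minimum can be approximated when the input is a bidirected graph.

All our results concern equivalence of separations, which is what a constraint based algorithm can observe. Equivalent ADMGs may still impose different constraints of other kinds on a distribution. A natural next step is to minimise the number of bidirected edges among graphs that define the same set of covariance matrices.
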